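# A Short Proof of the Brézin–Zee Correlation between Hamiltonians with Disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Brézin–Zee formula for the smoothed large $N$ correlation between the spectra of two jointly Gaussian Hamiltonians $H_a=H_{0a}+s_a\varphi$ ($a=1,2$). Up to sign, the log-determinant of each Hamiltonian has nearly the same gradient as a sum over self-avoiding cycles. It therefore has nearly the same fluctuations, and the covariance of two cycle sums can be written down exactly. The argument also covers independent, identically distributed, centered matrix elements with four finite moments. For such complex elements, with Gaussian second moments off the diagonal, the formula acquires two explicit terms and is unchanged exactly when both vanish.

&nbsp;

Brézin and Zee [1] found that, for a large class of random $N\times N$ hermitean matrices with spectrum $[-2\sigma,2\sigma]$, the smoothed correlation between the eigenvalue densities at $\mu=2\sigma x$ and $\nu=2\sigma y$ is

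$$
N^2\rho_c(\mu,\nu)=-\frac1{8\pi^2\sigma^2}\,\frac{1-xy}{(x-y)^2\sqrt{(1-x^2)(1-y^2)}} . \tag{1}
$$

In [2] they summed planar diagrams to extend (1) to two correlated Gaussian Hamiltonians, and argued that the answer persists for the Wigner class of matrices with independent elements. That last assertion needs a correction: a fourth cumulant enters even for one matrix [3, 4]. In this note we prove the Gaussian formula of [2] for all values of the parameters, and then its correct form in the Wigner class.

Several rigorous routes to such formulas are known. Borodin [5] treats correlated Wigner matrices by the moment method, in which one isolates the leading graphs, counts the trees attached to a cycle, and resums. For Gaussian matrices one can use stochastic calculus [6], or Malliavin calculus with free probability [7]. The shortest route we know is integration by parts [4, 8]. For two matrices it calls for three equations, governing the Green's function, the trace of a product of two resolvents, and the covariance, each closed by concentration estimates. Non-Gaussian elements then require a cumulant expansion [4] or a martingale analysis [9]. These works also prove central limit theorems, which are not our subject.

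The proof below uses no classification of diagrams and no equation for a two-point quantity, and it does not assume the semicircle law. All its estimates concern one matrix at a time. The coupling between the two Hamiltonians enters only through an exact count.

Some of the ingredients have appeared before. Cycle sums describe the fluctuations of the free energy of a spin glass [10], and their relation to spectral statistics is known [11, 12]. Koehler and Leung [13] recently obtained the cycle description of the characteristic polynomial of one Wigner matrix, under four moments, from a polymer gas resummed over matchings. Closest to our argument is the work of Brennecke, Schertzer, Xu and Yau [14] on the Sherrington–Kirkpatrick model. They note that differentiating a cycle sum gives a sum over self-avoiding paths, and they show that the path sum is an approximate resolvent. Our second step is their estimate (1.11), proved here for complex energies and general elements. What we add is the passage back from paths to cycles: a variance inequality turns that estimate directly into the cycle description of the log-determinant.

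We first fix notation. Write $\langle X;Y\rangle=\langle XY\rangle-\langle X\rangle\langle Y\rangle$ and $\operatorname{Var}X=\langle X;\bar X\rangle$. For non-real $z,w$, the quantity to be computed is

$$
\Gamma(z,w)=\lim_{N\to\infty}\Big\langle \operatorname{tr}\frac1{z-H_1}\,;\,\operatorname{tr}\frac1{w-H_2}\Big\rangle , \tag{2}
$$

which is $N^2\mathcal G_c$ in the notation of [2]. As there, the smoothed correlation is defined by going to the real axis after $N\to\infty$:

$$
N^2\rho_c(\mu,\nu)=-\frac1{4\pi^2}\sum_{\eta,\xi=\pm1}\eta\xi\;\Gamma(\mu+i\eta0,\ \nu+i\xi0). \tag{3}
$$

Let $G(z,\sigma)=(z-\sqrt{z^2-4\sigma^2})/2\sigma^2$ be the unique solution of

$$
z=\sigma^2G+1/G,\qquad |\sigma G|<1 . \tag{4}
$$

We quote two textbook inequalities [15, Theorems 3.20 and 3.1]. If $f$ is a continuously differentiable function of independent standard Gaussian variables, the Poincaré inequality says that

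$$
\operatorname{Var}f\le\langle|\nabla f|^2\rangle . \tag{5}
$$

If $f$ and $f_e$ are square integrable functions of independent variables $x_e$, and $f_e$ does not depend on $x_e$, the Efron–Stein inequality says that

$$
\operatorname{Var}f\le\sum_e\langle|f-f_e|^2\rangle . \tag{6}
$$

Both extend to complex $f$ by adding the real and imaginary parts.

Consider first the Gaussian distribution of [2],

$$
P\propto\exp\Big(-\frac N2\operatorname{tr}\big[m_1^2H_{01}^2+m_2^2H_{02}^2+m^2\varphi^2+\lambda^2(H_{01}-H_{02})^2\big]\Big).
$$

The matrices $H_a=H_{0a}+s_a\varphi$ are then centered and jointly Gaussian, with

$$
\langle (H_a)_{ij}(H_b)_{kl}\rangle=\frac{\delta_{il}\delta_{jk}}N\begin{pmatrix}\sigma^2&\rho^2\\ \rho^2&\tau^2\end{pmatrix}_{ab}. \tag{7}
$$

Explicitly, with $\Delta=m_1^2m_2^2+\lambda^2(m_1^2+m_2^2)$,

$$
\sigma^2=\frac{m_2^2+\lambda^2}\Delta+\frac{s_1^2}{m^2},\qquad
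\tau^2=\frac{m_1^2+\lambda^2}\Delta+\frac{s_2^2}{m^2},\qquad
\rho^2=\frac{\lambda^2}\Delta+\frac{s_1s_2}{m^2}.
$$

The number $\rho^2$ may have either sign, and we put $r=\rho^2/\sigma\tau\in[-1,1]$. The formula to be proved is the following.

*For every centered jointly Gaussian pair satisfying (7) with $\sigma,\tau>0$, and all non-real $z,w$, the limit (2) exists. With $G_1=G(z,\sigma)$ and $G_2=G(w,\tau)$, it is*

$$
\Gamma(z,w)=-\partial_z\partial_w\log(1-\rho^2G_1G_2)
=\frac{\rho^2}{(1-\rho^2G_1G_2)^2}\;\frac{G_1^2}{1-\sigma^2G_1^2}\;\frac{G_2^2}{1-\tau^2G_2^2}. \tag{8}
$$

The second equality follows by differentiating (4). To prove the first, put $A=H_1/\sigma$, $B=H_2/\tau$, $g=\sigma G_1$ and $h=\tau G_2$. After rescaling $z$ and $w$ we may take $\sigma=\tau=1$, so that $z=g+1/g$. We keep $z,w$ in a compact set off the real axis, on which $|g|$ and $|h|$ stay away from $1$. Constants $C$ depend only on this set and on the distribution of the rescaled elements.

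The pairs $(A_{ij},B_{ij})$ with $i\le j$ are independent and centered. For $i\ne j$,

$$
\langle|A_{ij}|^2\rangle=\langle|B_{ij}|^2\rangle=\frac1N,\qquad \langle A_{ij}B_{ji}\rangle=\frac rN,\qquad\langle A_{ij}B_{ij}\rangle=0 . \tag{9}
$$

Define

$$
c_1=N\langle A_{11}B_{11}\rangle,\qquad c_2=N^2\langle|A_{12}|^2;|B_{12}|^2\rangle,\qquad c_n=r^n\quad(n\ge3). \tag{10}
$$

In the Gaussian case Wick's rule gives $c_1=r$ and $c_2=r^2$.

A *path* $\pi=(i_1,\dots,i_n)$ is a sequence of $|\pi|=n\ge1$ distinct indices, and $A_\pi=A_{i_1i_2}\cdots A_{i_{n-1}i_n}$, with $A_\pi=1$ if $n=1$. A *cycle* $\gamma$ is such a sequence taken up to rotation, and $A_\gamma=A_{i_1i_2}\cdots A_{i_ni_1}$. Thus cycles of lengths one and two give $A_{ii}$ and $|A_{ij}|^2$. We shall compare

$$
R=(z-A)^{-1},\qquad L_A=\operatorname{tr}\log(z-A)
$$

(principal branch) with the finite sums

$$
Q_{ij}=\sum_{\pi:\,i\to j}g^{|\pi|}A_\pi,\qquad Z_A=\sum_\gamma g^{|\gamma|}A_\gamma .
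$$

We define $L_B$ and $Z_B$ in the same way, using $w$ and $h$. The proof has three steps.

*The first step is to compute the covariance of the cycle sums.* The variables $A_\gamma$ and $B_{\gamma'}$ are uncorrelated unless $\gamma'$ is $\gamma$ or its reverse. Indeed, suppose it is neither. If one of the two cycles has length at least three, it has an edge missing from the other, and that edge contributes an independent factor of mean zero. If both have length at most two, the two variables are independent.

The same reasoning applies to $A_\gamma$ and $\overline{A_{\gamma'}}$. Since $\operatorname{Var}A_\gamma\le CN^{-|\gamma|}$, any coefficients $t_\gamma$ satisfy

$$
\operatorname{Var}\sum_\gamma t_\gamma A_\gamma\le C\sum_\gamma|t_\gamma|^2N^{-|\gamma|}. \tag{11}
$$

There are $N(N-1)\cdots(N-n+1)/n$ cycles of length $n$, so $\operatorname{Var}Z_A\le C$. By (9) and (10), each such cycle contributes $c_n/N^n$ when paired with its reverse. For $n\ge3$ it contributes nothing when paired with itself, and for $n\le2$ it is its own reverse. Hence, exactly,

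$$
\langle Z_A;Z_B\rangle=\sum_{n=1}^N\frac{N(N-1)\cdots(N-n+1)}{N^n}\;\frac{c_n}n\,(gh)^n . \tag{12}
$$

*The second step is to show that the path sum approximates the resolvent.* We claim that $D=Q-R$ satisfies

$$
\sum_j\langle|D_{ij}|^2\rangle\le\frac CN\qquad\text{for every } i. \tag{13}
$$

A term of $(QA)_{ij}$ is a path starting at $i$, followed by one more step to $j$. If $j$ has not been visited, the result is a longer path. If it has, the result splits uniquely into a path from $i$ to $j$ and a cycle that meets this path only at $j$. Therefore

$$
(QA)_{ij}=\frac{Q_{ij}}g-\delta_{ij}+\sum_{\pi:\,i\to j}g^{|\pi|}A_\pi S_\pi,
\qquad S_\pi=\sum_{\gamma:\ \gamma\cap\pi=\{j\}}g^{|\gamma|-1}A_\gamma .
$$

Because $z=g+1/g$, the matrix $E=1-Q(z-A)$ has elements

$$
E_{ij}=\sum_{\pi:\,i\to j}g^{|\pi|}A_\pi\,(S_\pi-g). \tag{14}
$$

The terms of (14) are orthogonal. To see this, follow two different paths from $i$ to $j$ until they first part, at an index $v\neq j$. The edge by which one leaves $v$ does not belong to the other. Nor does it belong to any of the attached cycles, since they all avoid $v$. It therefore contributes an independent factor of mean zero.

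In each term, $S_\pi$ is independent of $A_\pi$. Only cycles of length two have a nonzero mean, so $\langle S_\pi\rangle=g(1-|\pi|/N)$. At most $N^{k-1}$ cycles of length $k$ pass through $j$, so (11) gives $\operatorname{Var}S_\pi\le C/N$. Thus $\langle|S_\pi-g|^2\rangle\le C|\pi|/N$.

At most $N^{n-1}$ paths with $n$ indices start at $i$, and each has $\langle|A_\pi|^2\rangle=N^{1-n}$. Consequently

$$
\sum_j\langle|E_{ij}|^2\rangle\le\frac CN\sum_{n\ge1}n|g|^{2n}\le\frac CN .
$$

Since $D=-ER$ and $\|R\|\le1/|\operatorname{Im}z|$, this proves (13).

*The third step is to recognize $D$ as a gradient.* Deleting the step $j\to i$ is a bijection from the cycles containing that step to the paths from $i$ to $j$. Hence $dZ_A=\operatorname{tr}(Q\,dA)$. We also have $dL_A=-\operatorname{tr}(R\,dA)$, so $F=L_A+Z_A$ obeys

$$
dF=\operatorname{tr}(D\,dA). \tag{15}
$$

In an orthonormal basis of hermitean matrices, the coordinates of $\sqrt N A$ are independent standard Gaussians. By (5) and (13),

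$$
\operatorname{Var}(L_A+Z_A)\le\frac1N\sum_{i,j}\langle|D_{ij}|^2\rangle\le\frac CN . \tag{16}
$$

The same bound holds for $B$. As $Z_A$ and $Z_B$ have bounded variance, the Cauchy–Schwarz inequality gives $\langle L_A;L_B\rangle-\langle Z_A;Z_B\rangle\to0$. Then (12) yields

$$
\langle L_A;L_B\rangle\longrightarrow\sum_{n\ge1}\frac{c_n}n(gh)^n , \tag{17}
$$

locally uniformly in $z$ and $w$. Both sides are holomorphic, so we may apply $\partial_z\partial_w$, and $\partial_zL_A=\operatorname{tr}R$. With $c_n=r^n$ the series is $-\log(1-rgh)$, and $rgh=\rho^2G_1G_2$. This proves (8). ∎

To read off the correlation, restore $\sigma,\tau$ and put $\mu=2\sigma\sin\theta$, $\nu=2\tau\sin\phi$, with $|\theta|,|\phi|<\pi/2$. At $z=\mu+i\eta0$ we have $g=-i\eta e^{i\eta\theta}$ and $g'/g=i\eta/(2\sigma\cos\theta)$, and similarly for $h$. By (17), $\Gamma=(g'h'/gh)\,K(gh)$, where $K(x)=\sum nc_nx^n$. So (3) becomes

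$$
16\pi^2\sigma\tau\cos\theta\cos\phi\;N^2\rho_c=2\operatorname{Re}\big[K(-e^{i(\theta+\phi)})+K(e^{i(\theta-\phi)})\big], \tag{18}
$$

where $K$ is continued to the unit circle. In the Gaussian case $K(x)=rx/(1-rx)^2$. Writing $r=e^{-u}$, we have

$$
2\operatorname{Re}K(e^{i\psi})=\frac{\operatorname{ch}u\cos\psi-1}{(\operatorname{ch}u-\cos\psi)^2},
$$

and therefore

$$
-16\pi^2N^2\rho_c(\mu,\nu)=\frac1{\sigma\tau\cos\theta\cos\phi}
\left\{\frac{1+\operatorname{ch}u\cos(\theta+\phi)}{[\operatorname{ch}u+\cos(\theta+\phi)]^2}
+\frac{1-\operatorname{ch}u\cos(\theta-\phi)}{[\operatorname{ch}u-\cos(\theta-\phi)]^2}\right\}. \tag{19}
$$

This is the correlation function of [2]. For $r<0$ one reads $\operatorname{ch}u$ as $(r+1/r)/2$, and for $r=0$ the two fractions are replaced by zero. For $r=\pm1$ the singular line $\theta=\pm\phi$ is excluded.

We never inverted the covariance (7), so limiting cases such as $H_{01}=H_{02}$ or $H_{01}=H_{02}=0$ need no separate treatment. In particular, when $H_1=H_2$ we have $u=0$. The curly bracket is then $2(1-\sin\theta\sin\phi)/(\sin\theta-\sin\phi)^2$, and (19) reduces to (1).

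We turn to the Wigner class. Let $H_1=\sigma A$ and $H_2=\tau B$ be hermitean, with the pairs $(A_{ij},B_{ij})$, $i\le j$, independent and centered. Suppose that $\sqrt N(A_{ij},B_{ij})$ has one fixed distribution with finite fourth moments for $i<j$, and another with finite second moments for $i=j$. Suppose also that (9) holds with $r$ real. This includes $H_a=H_{0a}+s_a\varphi$ built from independent matrices of this kind whose off-diagonal elements have uniformly distributed phases. With $c_1,c_2$ as in (10), put

$$
\kappa_1=c_1-r,\qquad\kappa_2=c_2-r^2 .
$$

*Under these assumptions, for all non-real $z,w$,*

$$
\Gamma(z,w)=\partial_z\partial_w\Big[-\log(1-rgh)+\kappa_1\,gh+\tfrac12\kappa_2\,(gh)^2\Big], \tag{20}
$$

*and the curly bracket in (19) acquires the additional terms*

$$
-4\kappa_1\sin\theta\sin\phi-8\kappa_2\cos2\theta\cos2\phi . \tag{21}
$$

*In particular, (8) and (19) hold unchanged if and only if $\kappa_1=\kappa_2=0$.*

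The first two steps and the identity (15) did not use the Gaussian distribution. It therefore suffices to show that $\operatorname{Var}F\to0$, locally uniformly in $z$. Then (17) gives (20), and (18) gives (21). We use (6) in place of (5), again with $\sigma=\tau=1$.

Fix $i\le j$. Let a superscript $t\in[0,1]$ indicate that the element $A_{ij}$, together with its conjugate $A_{ji}$, has been multiplied by $t$. Put

$$
\varepsilon=\max_{0\le t\le1}\ \max_{k,l\in\{i,j\}}|R^t_{kl}-g\delta_{kl}| .
$$

We have $Q_{kk}=g$, and the orthogonality of paths gives $\langle|Q_{kl}|^2\rangle\le C/N$ for $k\ne l$. The resolvent identity gives $\|R^t-R\|\le C|A_{ij}|$. Together with (13), these show that $\langle\varepsilon^2\rangle\le C/N$. Also $\varepsilon\le C$ always. Splitting according to whether $\sqrt N|A_{ij}|$ exceeds $N^{1/8}$, we obtain, uniformly in $i,j$ and $z$,

$$
\langle|A_{ij}|^2\varepsilon^2\rangle=o(N^{-1})\quad(i\le j),\qquad
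\langle|A_{ij}|^4\varepsilon^2\rangle=o(N^{-2})\quad(i<j). \tag{22}
$$

If $i=j$, integrating (15) over $t$ gives $|F-F^0|\le|A_{ii}|\varepsilon$. The $N$ diagonal elements thus contribute $o(1)$ to (6).

If $i<j$, the only path from $i$ to $j$ that uses the edge $\{i,j\}$ is the direct one. Hence

$$
\Big|\frac{d}{dt}D^t_{ij}\Big|=\big|(g^2-R^t_{ii}R^t_{jj})A_{ij}-(R^t_{ij})^2A_{ji}\big|\le C|A_{ij}|\varepsilon , \tag{23}
$$

and likewise for $D^t_{ji}$. Integrating (15) now gives

$$
|F-F^0|\le|A_{ij}|\big(|D^0_{ij}|+|D^0_{ji}|\big)+C|A_{ij}|^2\varepsilon .
$$

We square and average, using that $D^0$ is independent of $A_{ij}$. We then return from $D^0$ to $D$ by (23), and bound the errors by (22). The result is

$$
\langle|F-F^0|^2\rangle\le\frac CN\big\langle|D_{ij}|^2+|D_{ji}|^2\big\rangle+o(N^{-2}).
$$

By (13), the sum over $i<j$ is $o(1)$. Thus $\operatorname{Var}F\to0$, as required. ∎

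The extra terms can be nonzero. If $H_1=H_2$ and the off-diagonal elements have the quartic weight $\exp(-N^2|H_{ij}|^4)$, of the type considered in [2], then $\kappa_2=\pi/2-2$. For one matrix, the term in $\kappa_2$ is the one found in [3]. Only cycles of length one or two can detect anything beyond the off-diagonal second moments (9), which explains why the rest of the formula is universal.

Two of the assumptions were made only for convenience. First, the distributions may depend on $N$, as in the example of [2]. The proof is unchanged if the stated moments are uniformly integrable and $\sigma,\tau,r,c_1,c_2$ converge, the first two to positive limits.

Second, the conditions on mixed moments in (9) were used only in (12). Suppose that $r=N\langle A_{12}B_{21}\rangle$ and $q=N\langle A_{12}B_{12}\rangle$ are arbitrary complex numbers. A cycle of length $n\ge3$ with $k$ increasing steps then contributes $N^{-n}(r^k\bar r^{\,n-k}+q^k\bar q^{\,n-k})$. So (17) still holds, with $c_n$ equal to the average of this bracket over the cycles of length $n$ on $\{1,\dots,n\}$. For real symmetric matrices this gives $c_n=2r^n$ for $n\ge3$.

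In conclusion, the fluctuating part of $\operatorname{tr}\log(z-H)$ is asymptotically that of $-Z$, and the Brézin–Zee correlation comes from the covariance of two such cycle sums. The argument depends on the independence of the matrix elements. It does not address the trace class $P\propto e^{-N\operatorname{tr}V}$, for which [2] offers only a conjecture.

## Acknowledgement

The notation and the angular variables are taken from [2]. The average over increasing steps appears, for one matrix, in [13].
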